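# Near-Optimal Distributed Optimization Over Markovian Switching Balanced Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the complexity of distributed nonsmooth convex optimization over weight-balanced directed graphs that switch according to an unobserved irreducible Markov chain. Only the union graph needs to be strongly connected. Let $1/\chi$ be the gap of the mean graph, $\tau$ the mixing time of the chain, and $p$ the availability of the links. The usual consensus iteration can need order $\tau\chi$ time slots to halve its error. We propose an algorithm with fast agent states and slow link memories that needs $O(\chi+\tau\sqrt{\chi/p}\,\ln(2\chi))$ slots, and we prove that every algorithm needs $\Omega(\chi+\tau\sqrt{\chi/p})$. For large $\chi$, temporal correlation therefore has no effect on the optimal order of convergence. Weight balance is the reason: if the graphs are balanced only on average, every algorithm needs $\Omega(\tau\chi)$ slots. The same network factors govern the optimization problem.

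## I. Introduction

In distributed optimization, agents minimize the sum of their private objective functions by exchanging messages with their neighbors [2]. A central question is how much time the network adds to this task. If the spectral gap is $1/\chi$, the optimal network factor is $\sqrt\chi$ for fixed undirected graphs [3], [4]. It is $\chi$ for graphs that vary arbitrarily but are each well connected [5], and lower bounds linear in $\chi$ also hold for fixed directed graphs [6]. Recently, [7] obtained intermediate rates for connected undirected graphs that change slowly.

Real links fail in bursts, and the graph at a single time is often disconnected. Markovian switching is the standard model for this behavior. Consensus under this model was studied in [9], [10], and push-sum rates in [11]. Yi and Li [1] proved almost sure convergence of a two time-scale subgradient algorithm for weight-balanced digraphs with a strongly connected union, and left the mean-square rate to future work. Almost sure convergence under more general dependence was proved in [12].

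The quantitative bounds that we know multiply a power of $\chi$ by the mixing time $\tau$. Treating a mixing period as one round, as the framework of [8] allows, gives the factor $\tau\chi$. The accelerated methods of [13], [14] concern undirected graphs. Their bounds contain a term $\tau\rho^2\chi^2$, where $\rho$ bounds the fluctuation of the Laplacian. For ordinary diffusion the slowdown is real [15], since a graph that persists soon equalizes the values within its components and then does nothing more. To our knowledge, it has been open whether every algorithm on directed networks must suffer this slowdown.

We show that it can be avoided in the network model of [1].

1. We give an averaging algorithm that halves its root-mean-square error every $O(\chi+\tau\sqrt{\chi/p}\,\ln(2\chi))$ slots. Each agent broadcasts one vector per slot and does not observe the chain.
2. We deduce an optimization algorithm with the same network factor and the optimal number of subgradient evaluations.
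3. We prove lower bounds with the factor $\chi+\tau\sqrt{\chi/p}$ for both problems. The factor rises to $\tau\chi$ if only the mean graph is balanced.

Several ingredients come from earlier work. The link memories are control variates in the spirit of SAGA [16], Markov-chain SAG [17] and SCAFFOLD [18]. The outer optimization loop is Douglas–Rachford splitting [19] with the inner subgradient steps of [4]. The hard objective functions adapt those of [3], [20]. The main new ingredient is a memory update that cancels, along every sample path, the interaction between the links and the fluctuations they cause.

Section II formulates the problem, and Section III states the algorithms and results. Section IV contains the proofs and an example, and Section V concludes. The key lemma is proved in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean norm. For $x=(x_1,\dots,x_N)$ and $y=(y_1,\dots,y_N)$ with blocks in $\mathbb R^n$, put $\langle x,y\rangle=\frac1N\sum_i x_i^Ty_i$ and $|x|^2=\langle x,x\rangle$. An $N\times N$ matrix acts blockwise. Let $J=\frac1N\mathbf 1\mathbf 1^T$ and $\Pi=I-J$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are universal. Every doubly stochastic matrix $A=[a_{ij}]$ satisfies

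$$2\langle x,(I-A)x\rangle=\frac1N\sum_{i,j}a_{ij}\|x_j-x_i\|^2. \tag{1}$$

## II. Problem Formulation

Agent $i\in\{1,\dots,N\}$ holds a function $f_i$, and the agents must solve

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\frac1N\sum_{i=1}^N f_i(x).$$

**Assumption 1.** Each $f_i:\mathbb R^n\to\mathbb R$ is convex, with subgradients of norm at most $l$. The minimum $f^*$ is attained at a point $x^*$ with $\|x^*\|\le R$.

The error of the outputs $\hat x_1,\dots,\hat x_N$ is $\mathrm{err}(\hat x)=\frac1N\sum_i f(\hat x_i)-f^*$.

Let $\theta(k)$ be a Markov chain on the *modes* $\{1,\dots,m\}$, with transition matrix $P$ and arbitrary initial state $\theta(0)$. In slot $k\ge1$ the graph has the adjacency matrix $A_{\theta(k)}=[a_{ij}(k)]$. Agent $i$ hears agent $j\ne i$ exactly when $a_{ij}(k)>0$. Information travels one link per slot.

**Assumption 2.** Each of $A_1,\dots,A_m$ is doubly stochastic, their union graph is strongly connected, and the chain is irreducible.

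This is the network assumption of [1]. The chain may be periodic or nonreversible. Let $\pi$ be its stationary law, and put $\bar A=[\bar a_{ij}]=\sum_\nu\pi_\nu A_\nu$ and $\bar L=I-\bar A$.

Let $\tau\ge1$ be an integer, $0<p\le1$ and $\chi\ge1/p$. We say that the network has *type* $(\chi,\tau,p)$ if the following hold.

- **Gap:** $|\Pi x|\le\chi|\bar Lx|$ for all $x$.
- **Mixing:** any two rows of $\frac1\tau\sum_{t=1}^\tau P^t$ are within total variation distance $1/2$.
- **Availability:** $p\,[A_\nu]_{ij}\le\bar a_{ij}$ for all modes $\nu$ and all $i\ne j$.

Every network satisfying Assumption 2 has a type. If each link is either off or on with a fixed weight, $p$ can be taken as the smallest fraction of time that a link is on.

The gap above is the singular value gap of [21]. It is implied by the usual spectral gap condition

$$\langle x,\bar Lx\rangle\ge|\Pi x|^2/\chi. \tag{2}$$

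Our upper bounds need only the singular value gap. The networks in our lower bounds satisfy (2).

In our algorithms, agent $i$ knows $\chi,\tau,p,l,R$ and its own mean incoming weights $\bar a_{ij}$. In slot $k$ it sees its incoming weights $a_{ij}(k)$ and the vectors sent by the corresponding neighbors. It does not need $\theta(k)$, $P$, $N$ or its out-neighbors.

## III. Distributed Algorithm and Main Results

We begin with the computation of the average of vectors $b_1,\dots,b_N$. Set

$$\mu=\frac1{4\chi},\quad r=8+\lceil2\log_2\chi\rceil,\quad W=2r\tau,\quad \Gamma=\min\Big\{\frac{r\tau}{24},\sqrt{p\chi}\Big\}.$$

Let $(w_t)_{t=1}^W$ be the probability mass function of a sum of $r+1$ independent variables, one uniform on $\{1,\dots,r\tau\}$ and the others uniform on $\{1,\dots,\tau\}$. The step-sizes are the deterministic numbers $\alpha_t=\Gamma w_t$. Since $w_t\le1/(r\tau)$,

$$w_t\le\tfrac18,\qquad \alpha_t\le\tfrac1{24}. \tag{3}$$

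A *link* is a pair $i\ne j$ with $\bar a_{ij}>0$. Sums involving the memories $g_{ij}$ run over links.

---

**Algorithm 1: Consensus with link memories**

*Initialize:* $y_i=z_i=0$, $g_{ij}=0$ and $\hat b_i=b_i$.

*In each stage,* agent $i$ performs three steps.

1. Add $\hat b_i$ to both $y_i$ and $z_i$.

2. Run $\lceil180\chi/\Gamma\rceil$ windows of $W$ slots. Number the slots of a window by $t=1,\dots,W$, and set $x_i(1)=y_i$. In slot $t$, broadcast $x_i(t)$ and compute
$$\begin{aligned}
\xi_i(t)&=\sum_j a_{ij}(t)\big(x_j(t)-x_i(t)-g_{ij}\big)+\sum_j\bar a_{ij}g_{ij}+\mu\big(z_i-x_i(t)\big),\\
x_i(t+1)&=x_i(t)+\alpha_t\xi_i(t)-w_t\big(x_i(t)-y_i\big).
\end{aligned} \tag{4}$$
At the end of the window, replace $y_i$ and $g_{ij}$ by
$$\begin{aligned}
y_i^+&=y_i+\frac12\sum_t\alpha_t\xi_i(t),\\
g_{ij}^+&=g_{ij}+\frac\mu2\sum_t\alpha_t\Big[\frac{a_{ij}(t)}{\bar a_{ij}}\big(x_j(t)-y_i-g_{ij}\big)-\big(x_i(t)-y_i\big)\Big].
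\end{aligned} \tag{5}$$

3. Set $\hat b_i=b_i+y_i-z_i$.

---

The memory $g_{ij}$ slowly learns the difference between neighbor $j$'s state at the times when it is heard and agent $i$'s own state at all times. A stage lasts $S=W\lceil180\chi/\Gamma\rceil$ slots. Since $\Gamma\le\chi$,

$$S\le181\max\big\{48\chi,\;2r\tau\sqrt{\chi/p}\big\}=O\big(\chi+\tau\sqrt{\chi/p}\,\ln(2\chi)\big).$$

**Theorem 1 (Mean-square consensus rate).** Suppose Assumption 2 holds and the network has type $(\chi,\tau,p)$. After $s$ stages of Algorithm 1,

$$\mathbb E|\hat b-Jb|^2\le4^{-s}|\Pi b|^2.$$

In particular, every $\hat b_i$ converges almost surely to the exact average.

The optimization algorithm alternates local subgradient steps with Algorithm 1.

---

**Algorithm 2: Distributed subgradient splitting**

*Initialize:* choose an integer $K\ge1$, and set $\lambda=R/l$ and $v_i=c_i=0$.

*Repeat $K$ times:*

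1. Perform $K$ updates $v_i\leftarrow(Kv_i+c_i-\lambda d_i)/(K+1)$ with $d_i\in\partial f_i(v_i)$, one per slot. Let $\tilde x_i$ be the mean of the $K$ new values.
2. Run Algorithm 1 afresh for $\lceil\log_2(5K)\rceil$ stages with inputs $b_i=2\tilde x_i-c_i$.
3. Set $c_i\leftarrow c_i-\tilde x_i+\hat b_i$.

*Output* the mean $\hat x_i$ of the $K$ vectors $\tilde x_i$.

---

**Theorem 2 (Optimization rate).** Suppose Assumptions 1 and 2 hold and the network has type $(\chi,\tau,p)$. Then $\mathbb E\,\mathrm{err}(\hat x)=O(lR/K)$. Hence, for $0<\epsilon\le lR/2$, Algorithm 2 reaches expected error $\epsilon$ within

$$O\Big(\big(\chi+\tau\sqrt{\chi/p}\,\ln(2\chi)\big)\frac{lR}{\epsilon}\ln\frac{lR}{\epsilon}+\frac{l^2R^2}{\epsilon^2}\Big)$$

slots.

Our lower bounds allow the agents to know all the graphs and the entire mode sequence, and to send messages of any size. For averaging, the algorithm is arbitrary.

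For optimization we use the standard class of *first-order algorithms* [3], [5]. Each agent initially holds the zero vector. In a slot it may send vectors that it holds and query its subgradient oracle at one of them. It may form any linear combinations, and it outputs a vector that it holds.

**Theorem 3 (Lower bounds).** There are universal constants $c_0,C_0>0$ such that the following hold for all integers $\tau,k\ge1$, all $p\le1/2$ and all $\chi\ge C_0/p$, with

$$T=c_0\big(\chi+\tau\sqrt{\chi/p}\big).$$

1) There is a network of type $(\chi,\tau,p)$ satisfying Assumption 2 on which every averaging algorithm has a nonconstant input $b$ such that, after $k$ slots,
$$\mathbb E|\hat b-Jb|^2\ge\tfrac1{150}\,4^{-k/T}|\Pi b|^2.$$

2) There are such a network, a dimension $n$, functions satisfying Assumption 1 and subgradient oracles for which every first-order algorithm has, after $k$ slots,
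$$\mathbb E\,\mathrm{err}(\hat x)\ge c_0\,lR\,\min\Big\{1,\frac Tk+\frac1{\sqrt k}\Big\}.$$

3) If the $A_\nu$ need only be row stochastic, with $\bar A$ doubly stochastic, then 1) and 2) hold with $T=c_0\tau\chi$.

**Remark 1.** Suppose $\chi\ge\tau^2\ln^2(2\chi)/p$ in Theorem 3. The optimal time for averaging to a small relative error $\epsilon$ is then $\Theta(\chi\ln(1/\epsilon))$, the same as for a fixed digraph. This holds for each individual chain, because the $\Omega(\chi)$ example uses the same graph in every mode. At the other end of the range, $p=C_0/\chi$, the lower bound is of order $\tau\chi$. Some condition on availability is therefore necessary.

**Remark 2.** The mean weights can be learned. The proofs use only that $\bar A$ is doubly stochastic and satisfies the gap condition, the availability condition and the bias estimate (16). The time average of the observed matrices is doubly stochastic, each agent knows its own row of it, and it converges to $\bar A$. With the parameters $(2\chi,\tau,p/2)$, it meets these requirements with probability tending to one as the observation period grows. This one-time period is not counted in our bounds.

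## IV. The Proof of Main Results

For arrays indexed by links, define

$$\|g\|_{\mathcal E}^2=\frac1N\sum_{i,j}\bar a_{ij}\|g_{ij}\|^2,\qquad(\nabla x)_{ij}=x_j-x_i.$$

By (1), the resolvent $\mathcal R=\mu(\mu I+\bar L)^{-1}$ exists. It satisfies $J\mathcal R=\mathcal RJ=J$.

If $x=\mathcal Rz$, then $\bar Lx=\mu(z-x)$, so (1) gives $\|\nabla x\|_{\mathcal E}^2=2\mu\langle x,z-x\rangle$. Therefore

$$|z|^2=|\mathcal Rz|^2+|(I-\mathcal R)z|^2+\mu^{-1}\|\nabla\mathcal Rz\|_{\mathcal E}^2. \tag{6}$$

If $Jz=0$, the gap condition and (6) give

$$|\mathcal Rz|\le\chi\mu\,|(I-\mathcal R)z|\le\tfrac14|z|. \tag{7}$$

The windows drive $(y,g)$ toward $(\mathcal Rz,\nabla\mathcal Rz)$. We measure their progress by

$$V=|y-\mathcal Rz|^2+\mu^{-1}\|g-\nabla\mathcal Rz\|_{\mathcal E}^2.$$

**Lemma 1.** Under the hypotheses of Theorem 1, let $V$ and $V^+$ be the values before and after a window, and let $\mathcal F$ be the history before that window. Then

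$$\mathbb E[V^+\mid\mathcal F]\le\Big(1-\frac{\Gamma}{32\chi}\Big)V.$$

We defer the proof to the Appendix.

**Proof of Theorem 1.** At the end of stage $s$, put

$$h_s=\Pi b-(I-\mathcal R)z,\qquad e_s=y-\mathcal Rz,\qquad E_s=\sqrt V.$$

Then $Jh_s=0$, $|e_s|\le E_s$ and $\hat b-Jb=h_s+e_s$. Initially $h_0=\Pi b$ and $E_0=0$.

The next stage changes $z$ only by adding $\hat b$. Since $(I-\mathcal R)J=0$,

$$h_{s+1}=\mathcal Rh_s-(I-\mathcal R)e_s.$$

By (6) and (7), $|h_{s+1}|\le\frac14|h_s|+E_s$.

Step 1 changes the pair $(y-\mathcal Rz,\;g-\nabla\mathcal Rz)$ by

$$\big((I-\mathcal R)(h_s+e_s),\;-\nabla\mathcal R(h_s+e_s)\big).$$

By (6) and the triangle inequality, $\sqrt V\le2E_s+|h_s|$ after this step. By Lemma 1, step 2 multiplies the expectation of $V$ by at most $e^{-180/32}<1/256$.

Write $\bar h_s$ and $\bar E_s$ for the root-mean-square values of $|h_s|$ and $E_s$. Minkowski's inequality yields

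$$\bar h_{s+1}\le\tfrac14\bar h_s+\bar E_s,\qquad\bar E_{s+1}\le\tfrac1{16}(\bar h_s+2\bar E_s).$$

Thus $\bar h_{s+1}+4\bar E_{s+1}\le\frac12(\bar h_s+4\bar E_s)$, and so $\bar h_s+\bar E_s\le2^{-s}|\Pi b|$. This proves the bound. The mean-square errors are summable, which gives almost sure convergence. $\square$

**Proof of Theorem 2.** Let $F(x)=\frac1N\sum_i f_i(x_i)$, which is convex and $l$-Lipschitz for $|\cdot|$. Put $X^*=(x^*,\dots,x^*)$. Choose $d_i^*\in\partial f_i(x^*)$ with zero sum, and set $\sigma=\lambda d^*$ and $c^*=X^*+\sigma$. Then $J\sigma=0$ and $|\sigma|\le R$.

*The local steps.* An update from $v$ to $v^+$ satisfies $\lambda d=-K(v^+-v)-(v^+-c)$ and

$$F(v^+)-f^*\le\langle d,v^+-X^*\rangle+2l|v^+-v|.$$

Multiply by $2\lambda$ and use $4Ra-Ka^2\le4R^2/K$ with $a=|v^+-v|$. This gives

$$2\lambda\big(F(v^+)-f^*\big)+2\langle v^+-c,v^+-X^*\rangle\le K\big(|v-X^*|^2-|v^+-X^*|^2\big)+\frac{4R^2}K.$$

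The left side is convex in $v^+$. Let $c^t,v^t$ be the values at the start of repetition $t=0,\dots,K-1$. Averaging over its $K$ updates gives

$$2\lambda\big(F(\tilde x^t)-f^*\big)+2\langle\tilde x^t-c^t,\tilde x^t-X^*\rangle\le|v^t-X^*|^2-|v^{t+1}-X^*|^2+\frac{4R^2}K. \tag{8}$$

*Exact averaging.* Let $b^t=2\tilde x^t-c^t$ and $\tilde c^t=c^t-\tilde x^t+Jb^t$. Then

$$J\tilde c^t=J\tilde x^t,\qquad\Pi\tilde x^t=\Pi(c^t-\tilde c^t). \tag{9}$$

Splitting the inner products into their $J$ and $\Pi$ parts, we obtain

$$\begin{aligned}
\langle\tilde x^t-c^t,\tilde x^t-X^*\rangle+\langle\sigma,\tilde x^t\rangle&=\langle\tilde c^t-c^t,\tilde c^t-c^*\rangle\\
&\ge\tfrac12\big(|\tilde c^t-c^*|^2-|c^t-c^*|^2\big).
\end{aligned}$$

Define

$$\begin{aligned}
\Psi_t&=|c^t-c^*|^2+|v^t-X^*|^2,\\
\tilde\Psi_t&=|\tilde c^t-c^*|^2+|v^{t+1}-X^*|^2,\\
\Delta_t&=\lambda\big(F(\tilde x^t)-f^*\big)-\langle\sigma,\tilde x^t\rangle.
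\end{aligned}$$

The subgradient inequality gives $\Delta_t\ge0$, and (8) becomes

$$\tilde\Psi_t+2\Delta_t\le\Psi_t+4R^2/K. \tag{10}$$

*The averaging errors.* Put $e^t=c^{t+1}-\tilde c^t$. By (9), $\Pi b^t=\Pi(c^t-2\tilde c^t)$. The Cauchy–Schwarz inequality and (10) give

$$|\Pi b^t|^2\le6(\Psi_t+\tilde\Psi_t+R^2)\le12\Psi_t+30R^2.$$

Theorem 1 holds for every initial mode, so it applies conditionally on the past. Hence

$$\mathbb E|e^t|^2\le\frac{12\,\mathbb E\Psi_t+30R^2}{24K^2}. \tag{11}$$

Combining $\Psi_{t+1}\le(1+1/K)\tilde\Psi_t+2K|e^t|^2$ with (10) and (11) gives

$$\mathbb E\Psi_{t+1}+2\,\mathbb E\Delta_t\le(1+2/K)\,\mathbb E\Psi_t+12R^2/K.$$

So $\mathbb E\Psi_t+2\sum_{u<t}\mathbb E\Delta_u+6R^2$ grows by a factor of at most $1+2/K$ per repetition. It starts at no more than $9R^2$, and therefore remains $O(R^2)$ for all $t\le K$. It follows that

$$\sum_t\mathbb E\Delta_t=O(R^2),\qquad\mathbb E|c^K|=O(R),\qquad\mathbb E|e^t|=O(R/K).$$

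*The output.* Summing (9) gives $K\Pi\hat x=\Pi(\sum_t e^t-c^K)$, so $\mathbb E|\Pi\hat x|=O(R/K)$. The Lipschitz property and convexity give

$$\mathrm{err}(\hat x)\le F(\hat x)-f^*+2l|\Pi\hat x|\le\frac1{\lambda K}\sum_t\Delta_t+3l|\Pi\hat x|.$$

The expectation is $O(lR/K)$. The algorithm uses $K^2+KS\lceil\log_2(5K)\rceil$ slots, which gives the stated complexity. $\square$

**Proof of Theorem 3.**

*Three basic networks.* Each has agents $1,\dots,N_0$, where $N_0=3D$. The first $D$ agents form the *left block* and the last $D$ form the *right block*. We give the off-diagonal weights, and the diagonal completes each row sum to one.

Networks II and III are driven by a chain that, in each slot, redraws its mode from $\pi$ with probability $\zeta=\min\{1,2/\tau\}$ and otherwise keeps it. The mixing condition holds because $\frac1\tau\sum_{t=1}^\tau(1-\zeta)^t\le\frac12$. A *tick* is a slot in which the mode is redrawn and the result is 1 or 2. In network I, every slot counts as a tick.

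- **Network I** is fixed. Put $a_{ij}=1/N_0^2$ for $j>i$, and $a_{i+1,i}=i(N_0-i)/N_0^2$. Equal total weights enter and leave each set $\{1,\dots,i\}$, so the graph is balanced.
- **Network II** has $\pi=(p,p,1-2p)$. The undirected edge $\{i,i+1\}$ has weight $1/2$ in mode 1 if $i$ is odd, and in mode 2 if $i$ is even. It is absent otherwise. Mode 3 has no links, and is omitted if $p=1/2$.
- **Network III** has $\pi=(\frac12,\frac12)$. It is network I, except that the link from $i$ to $i+1$ has doubled weight in the mode with the parity of $i$ and is absent in the other mode. Its mean is network I.

All three satisfy the availability condition. The table gives a constant $\gamma$ with $\langle x,\bar Lx\rangle\ge\gamma|\Pi x|^2$, and an upper bound $\kappa$ on the probability that a slot is a tick.

| Network | $\gamma$ | $\kappa$ |
|---|---|---|
| I | $1/(2N_0)$ | $1$ |
| II | $2p/N_0^2$ | $4p/\tau$ |
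| III | $1/(2N_0)$ | $2/\tau$ |

For I and III, keep only the terms $j>i$ in (1). For II, $\bar L$ is $p/2$ times the Laplacian of the path, whose smallest positive eigenvalue lies in $[4/N_0^2,\,10/N_0^2]$.

A *passage* is a time-ordered sequence of transmissions from the left block to the right block. It must use the links $i\to i+1$ for $i=D,\dots,2D$ in increasing slots $k_D<\dots<k_{2D}$. Each interval $(k_i,k_{i+1}]$ contains a tick. Thus $M$ successive passages require $MD$ ticks. Put

$$T_0=D/\kappa,\qquad M=\lceil2k/T_0\rceil.$$

By Markov's inequality,

$$\mathbb P(\text{the first }k\text{ slots permit }M\text{ successive passages})\le\tfrac12. \tag{12}$$

This also holds for passages through different copies driven by the same chain.

*Assembly.* There is a universal $\lambda_0>0$ such that, for every even $q\ge4$, some 3-regular graph on $q$ vertices has second Laplacian eigenvalue at least $\lambda_0$ [22]. Take $q=3\cdot2^M$ and choose a root. At least $q/2$ vertices are at distance $M$ or more from it.

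Replace each vertex by a block of $D$ agents. For each edge $e$, add $D$ middle agents and install a copy of the chosen basic network on these agents and the two end blocks. Its left block is the end nearer the root, with ties broken arbitrarily. Divide all off-diagonal weights by three, add the copies, and complete the diagonal. One chain drives all copies. The resulting network has $N=5qD/2$ agents and keeps the balance and availability properties of the basic network.

To bound its gap, take scalars $x_i$. Let $m_u$ be their mean on block $u$, let $m_e$ be their mean on copy $e$, and let $\bar m$ be the mean of the $m_u$. Put $Z_e=\sum_{i\in e}(x_i-m_e)^2$. For $e=\{u,v\}$,

$$D(m_u-m_e)^2+D(m_v-m_e)^2\le Z_e.$$

Hence $D(m_u-m_v)^2\le2Z_e$, and the eigenvalue bound gives $D\sum_u(m_u-\bar m)^2\le\frac2{\lambda_0}\sum_eZ_e$. Choosing one end $u(e)$ of each edge, we obtain

$$\begin{aligned}
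\sum_i(x_i-\bar m)^2&\le\sum_e\big[Z_e+3D(m_e-\bar m)^2\big]\\
&\le\sum_e\big[7Z_e+6D(m_{u(e)}-\bar m)^2\big]\le\Big(7+\frac{36}{\lambda_0}\Big)\sum_eZ_e.
\end{aligned}$$

Also $x^T\bar Lx\ge\frac\gamma3\sum_eZ_e$. The assembled network therefore has spectral gap at least $c_1\gamma$, where $c_1=(21+108/\lambda_0)^{-1}$.

Take the largest $D$ with $c_1\gamma\ge1/\chi$. If $C_0$ is large enough, then $D\ge1$. Moreover $D=\Theta(\chi)$ for I and III, and $D=\Theta(\sqrt{p\chi})$ for II. Consequently

$$T_0=\Theta(\chi),\qquad T_0=\Theta\big(\tau\sqrt{\chi/p}\big),\qquad T_0=\Theta(\tau\chi)$$

for I, II and III respectively. It suffices to prove 1) and 2) with $T_0$ in place of $T$. The slower of I and II then gives the balanced case, and III gives 3).

*Averaging.* Use the assembled network. Consider the two inputs that equal $+1$ or $-1$ on the root block and zero elsewhere. Their averages are $\pm2/(5q)$, and $|\Pi b|^2\le D/N$.

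By (12), with probability at least $1/2$ no information from the root block reaches any block at distance $M$ or more. On this event, at least $qD/2$ agents give the same output for both inputs, when the algorithm's randomness is the same in the two runs. For one of the inputs, therefore,

$$\mathbb E|\hat b-Jb|^2\ge\frac12\cdot\frac{qD}{2N}\cdot\frac4{25q^2}\ge\frac{|\Pi b|^2}{25q}.$$

Since $q\le6\cdot4^{k/T_0}$, this proves 1).

*Optimization.* Use a single basic network and take $n=2M$. Write $x^{(j)}$ for the coordinates, and let $x^{(0)}$ denote the constant $R/\sqrt n$. Give the agents of the left and right blocks the functions

$$\frac l{\sqrt2}\Big(\sum_{j=1}^M(x^{(2j-2)}-x^{(2j-1)})^2\Big)^{1/2},\qquad\frac l{\sqrt2}\Big(\sum_{j=1}^M(x^{(2j-1)}-x^{(2j)})^2\Big)^{1/2},$$

respectively, and give the middle agents zero. The oracle returns the gradient where the function is positive, and zero elsewhere. Assumption 1 holds with $x^*=(R/\sqrt n)\mathbf 1$ and $f^*=0$.

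Coordinate $2j$ can first become nonzero only in the right block, at an agent that holds a vector with nonzero coordinate $2j-1$. Until then, coordinate $2j-1$ can originate only in the left block, and for $j>1$ only after coordinate $2j-2$ has appeared. Reaching coordinate $n$ thus requires $M$ successive passages.

If $x^{(n)}=0$, the $n$ differences sum to $R/\sqrt n$, so $f(x)\ge lR/(3\sqrt2\,n)$. By (12),

$$\mathbb E\,\mathrm{err}(\hat x)\ge\frac{lR}{17M}\ge\frac{lR}{51}\min\{1,T_0/k\}.$$

Alternatively, take $n=k+1$ and give every agent the function $l\max_j|x^{(j)}-R/\sqrt n|$, with the oracle using the smallest maximizing index. At most one new coordinate appears per slot, so the error after $k$ slots is at least $lR/\sqrt{k+1}$. The harder of the two instances proves 2). $\square$

### A. Example

We show that step-size tuning alone does not remove the factor $\tau\chi$. Take network II with $N\ge6$ agents and $\chi=N^2/(2p)$. Run the consensus part of the algorithm of [1],

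$$x(k)=(I-\alpha_kL_{\theta(k)})\,x(k-1),\qquad L_\nu=I-A_\nu,$$

with any step-sizes $\alpha_k\in[0,1]$. Start from an eigenvector $\phi$ for the smallest positive eigenvalue of the path Laplacian, with $|\phi|=1$. Its average is zero.

The matrices $L_1,L_2$ are orthogonal projections with $|L_1\phi|^2+|L_2\phi|^2\le5/N^2$. A whole run of slots in mode $\nu\in\{1,2\}$ therefore acts as a single matrix $I-\alpha L_\nu$ with $\alpha\in[0,1]$. Orthogonality and convexity give the following estimate, similar to those for sequential projections in [23]:

$$|\phi-(I-\alpha L_\nu)x|^2\le|\phi-x|^2+\alpha|L_\nu\phi|^2.$$

The expected number of such runs in $k$ slots is at most $1+4pk/\tau$. Hence

$$\mathbb E|x(k)-\phi|^2\le\frac5{N^2}+\frac{10k}{\tau\chi}.$$

So $\mathbb E|x(k)|^2\ge1/4$ for all $k\le\tau\chi/100$. For large $N$, Algorithm 1 reduces the error by any fixed factor in $O(\chi)$ slots.

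## V. Conclusions

Over Markovian switching weight-balanced digraphs, the optimal network factor for averaging and nonsmooth convex optimization is $\chi+\tau\sqrt{\chi/p}$, up to logarithmic factors. Balance of each graph removes the mixing time from the leading term, while balance on average does not. The remaining gaps are a factor $\ln\chi$ in the second term and, for optimization, a factor $\ln(lR/\epsilon)$ in the communication time. It is also open whether the same rate can be attained with one vector per slot and no initial estimate of the mean incoming weights.

## Appendix: Proof of the Key Lemma

**Proof of Lemma 1.** Suppose first that $y=\mathcal Rz$ and $g=\nabla y$. Then, for every mode sequence, (4) gives $\xi(t)=-\bar Ly+\mu(z-y)=0$ and $x(t)=y$. The update (5) leaves $y$ and $g$ unchanged. By linearity we may subtract this solution and assume $z=0$. Thus $V=|y|^2+\mu^{-1}\|g\|_{\mathcal E}^2$.

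Put $u(t)=x(t)-y$, $\eta(t)=\nabla x(t)-g$ and $U=\sum_tw_t|u(t)|^2$. For an array $h$ on the links and a block vector $v$, define

$$Q_t(h)=\frac1N\sum_{i,j}a_{ij}(t)\|h_{ij}\|^2,\qquad C_t(v)=\frac1N\sum_{i,j}\big(a_{ij}(t)-\bar a_{ij}\big)g_{ij}^Tv_i.$$

Parts (i)–(iii) hold along every sample path.

*(i) The change in $y$.* By (4), $u(1)=0$ and

$$\alpha_t\xi(t)=u(t+1)-u(t)+w_tu(t).$$

Summing over $t$ and applying Jensen's inequality gives

$$\frac12\Big|\sum_t\alpha_t\xi(t)\Big|^2\le|u(W+1)|^2+U.$$

Taking the inner product with $2u(t)$ before summing gives

$$\begin{aligned}
2\sum_t\alpha_t\langle\xi(t),u(t)\rangle&=|u(W+1)|^2+2U-\sum_t|\alpha_t\xi(t)-w_tu(t)|^2\\
&\ge|u(W+1)|^2+\tfrac74U-\tfrac1{12}\sum_t\alpha_t|\xi(t)|^2,
\end{aligned}$$

where we used (3). Now expand $|y^+|^2$ and substitute $y=x(t)-u(t)$ in the cross terms. The two estimates yield

$$2\big(|y^+|^2-|y|^2\big)\le\sum_t\alpha_t\Big[2\langle\xi(t),x(t)\rangle+\tfrac1{12}|\xi(t)|^2\Big]-\tfrac34U.$$

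The graph in slot $t$ is balanced, so (1) gives

$$2\langle\xi(t),x(t)\rangle=-Q_t(\nabla x(t))-2C_t(x(t))-2\mu|x(t)|^2.$$

This is the only place where balance of the individual graphs is used.

The row sums over links are at most one, so Jensen's inequality gives

$$|\xi(t)|^2\le3\big(Q_t(\eta(t))+\|g\|_{\mathcal E}^2+\mu^2|x(t)|^2\big).$$

Since $\mu\le1/4$, we conclude that

$$\begin{aligned}
2\big(|y^+|^2-|y|^2\big)\le\sum_t\alpha_t\Big[&-Q_t(\nabla x(t))-2C_t(x(t))-\mu|x(t)|^2\\
&+\tfrac14Q_t(\eta(t))+\tfrac14\|g\|_{\mathcal E}^2\Big]-\tfrac34U.
\end{aligned} \tag{13}$$

*(ii) The change in $g$.* Let $\rho_{ij}(t)=a_{ij}(t)/\bar a_{ij}\in[0,1/p]$. The bracket in (5) equals

$$B_{ij}(t)=\rho_{ij}(t)\eta_{ij}(t)+\big(\rho_{ij}(t)-1\big)u_i(t).$$

Since $\nabla x(t)=\eta(t)+g$,

$$2\langle B(t),g\rangle_{\mathcal E}=Q_t(\nabla x(t))-Q_t(g)-Q_t(\eta(t))+2C_t(u(t)).$$

Availability gives $\bar a_{ij}\rho_{ij}(t)^2\le a_{ij}(t)/p$, and hence $\sum_j\bar a_{ij}(\rho_{ij}(t)-1)^2\le2/p$. Therefore

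$$\|B(t)\|_{\mathcal E}^2\le\frac2pQ_t(\eta(t))+\frac4p|u(t)|^2.$$

From $\Gamma\le\sqrt{p\chi}$ and $p\chi\ge1$ we get $\mu\Gamma/p\le\frac14$ and $2\mu\Gamma^2/p\le\frac12$. Thus

$$\frac\mu2\Big\|\sum_t\alpha_tB(t)\Big\|_{\mathcal E}^2\le\frac{\mu\Gamma^2}2\sum_tw_t\|B(t)\|_{\mathcal E}^2\le\frac14\sum_t\alpha_tQ_t(\eta(t))+\frac12U.$$

Expanding $\|g^+\|_{\mathcal E}^2$ now gives

$$\begin{aligned}
\frac2\mu\big(\|g^+\|_{\mathcal E}^2-\|g\|_{\mathcal E}^2\big)\le\sum_t\alpha_t\Big[&Q_t(\nabla x(t))+2C_t(u(t))\\
&-Q_t(g)-\tfrac34Q_t(\eta(t))\Big]+\tfrac12U.
\end{aligned} \tag{14}$$

*(iii) Cancellation.* Add (13) and (14). The terms $Q_t(\nabla x(t))$ cancel, and $C_t(x(t))-C_t(u(t))=C_t(y)$. The terms $Q_t(\eta(t))$ have a negative total coefficient and can be dropped.

Next use $|x(t)|^2\ge\frac12|y|^2-|u(t)|^2$. The coefficient of $U$ becomes $-\frac14+\mu\Gamma\le0$, so

$$2(V^+-V)\le\Gamma\Big[-\frac\mu2|y|^2+\frac14\|g\|_{\mathcal E}^2-\sum_tw_t\big(Q_t(g)+2C_t(y)\big)\Big]. \tag{15}$$

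The states inside the window have disappeared. The right side is affine in the link weights, with $\mathcal F$-measurable coefficients.

*(iv) Expectation.* Let $P_\tau=\frac1\tau\sum_{t=1}^\tau P^t$. By the mixing condition, multiplication by $P_\tau$ contracts total variation distances by the factor $1/2$, and it fixes $\pi$. By the definition of $w_t$,

$$\sum_tw_tP^t=\Big(\frac1{r\tau}\sum_{t=1}^{r\tau}P^t\Big)P_\tau^{\,r}.$$

Every row of this matrix is therefore within total variation distance $2^{-r}$ of $\pi$. As a function of the mode, $\rho_{ij}$ has range in $[0,1/p]$ and stationary mean one. With $\delta=\sqrt\mu/4\le1/8$, it follows that

$$\Big|\,\mathbb E\Big[\sum_tw_t\rho_{ij}(t)\,\Big|\,\mathcal F\Big]-1\Big|\le\delta, \tag{16}$$

because the left side is at most $2^{-r}/p\le1/(256\chi)\le\delta/32$.

By (16) and the Cauchy–Schwarz inequality,

$$\mathbb E\Big[\sum_tw_tQ_t(g)\,\Big|\,\mathcal F\Big]\ge\tfrac78\|g\|_{\mathcal E}^2,$$

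$$2\,\Big|\,\mathbb E\Big[\sum_tw_tC_t(y)\,\Big|\,\mathcal F\Big]\Big|\le2\delta\|g\|_{\mathcal E}|y|\le\tfrac14\|g\|_{\mathcal E}^2+\tfrac\mu4|y|^2.$$

Substituting in (15), we obtain

$$2\big(\mathbb E[V^+\mid\mathcal F]-V\big)\le-\frac\Gamma4\big(\mu|y|^2+\|g\|_{\mathcal E}^2\big)=-\frac{\Gamma}{16\chi}V.\qquad\square$$
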